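\documentclass[11pt,reqno]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\ve}{\varepsilon}
\newcommand{\R}{{\mathbb R}}
\newcommand{\N}{{\mathcal N}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\av}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Bounds on determinants of nonnegative\\ perturbations of the identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the determinant of a real $n\times n$ matrix $A=I+E$, where $E$ has
zero diagonal and $0\le e_{ij}\le\ve$. All such matrices are nonsingular
exactly when $\ve^2\lfloor n^2/4\rfloor<1$. Throughout this range, the least
determinant is attained when $E/\ve$ is the adjacency matrix of a Tur\'an
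graph. If $c:=n\ve\le1$, the resulting best-possible bound is
\[\det(A)\ge(1+(n-1)\ve)\,(1-\ve)^{n-1}.\]
As $c$ runs from $1$ to $9/8$, on the order of $\sqrt n$ different Tur\'an
graphs are needed. For $c\le 1$ we also prove the upper bound
\[\det(A)\le\max_{0<h\le1}\;\Bigl(1+\frac{c(1-h)}2\Bigr)
 \Bigl(1-ch+\frac{c^2h(1+h)}4\Bigr)^{(1-h)/(2h)}.\]
For each integer $r\ge3$ there is an open interval of values of $c$,
independent of $n$, on which the maximum may be replaced by the value at
$h=1/r$. On this interval, equality holds precisely for balanced blow-ups of
doubly regular tournaments of order $r$. Thus it can occur if and only if $r$
divides $n$ and there is a skew-Hadamard matrix of order $r+1$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Estimates for the determinant of a diagonally dominant matrix have a long
history; see Ostrowski~\cite{Ostrowski}, Price~\cite{Price}, and the account in
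Brent, Osborn and Smith~\cite{BOS}. Most of them use only the absolute values
of the off-diagonal entries. Corollary~1 of~\cite{BOS} allows a one-sided
constraint on the diagonal. We ask what happens when the constraint \emph{off}
the diagonal is one-sided: what are the extreme determinants, and which
matrices attain them?

We begin with the known bounds. Let $A=I+E$ be real of order $n$, with
$e_{ii}=0$ and $|e_{ij}|\le\ve$. It is shown in~\cite{BOS} that
\begin{equation}\label{eq:BOS1}
\det(A)\ge(1-(n-1)\ve)\,(1+\ve)^{n-1}\quad\text{if }(n-1)\ve\le1,
\end{equation}
and that
\begin{equation}\label{eq:BOS2}
\det(A)\le(1+(n-1)\ve^2)^{n/2}.
\end{equation}
Equality holds in~\eqref{eq:BOS1} when all off-diagonal entries are $-\ve$, so
the assumption $E\le0$ does not improve it. The bound~\eqref{eq:BOS2} is sharp
for all $\ve$ if and only if there is a skew-Hadamard matrix of order~$n$. In
both cases the extremal matrices have negative entries. Our subject is the set
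\[\N_n(\ve):=\{I+E\in\R^{n\times n}:\ e_{ii}=0,\ \ 0\le e_{ij}\le\ve\}.\]

For symmetric, diagonally dominant $A$ with unit diagonal and off-diagonal
entries in $[\alpha,\beta]$, where $\alpha>0$, Hillar, Lin and
Wibisono~\cite{HLW} give a lower bound whose limit as $n\to\infty$, for fixed
$\beta/\alpha$, is
\[\exp\bigl(-\tfrac12\sqrt{\beta/\alpha}\,(1+\beta/\alpha)\bigr).\]
This is at most $1/e$, and tends to zero as $\alpha/\beta\to0$. For a general
interval matrix it is NP-hard to find the range of the determinant.
Hor\'a\v{c}ek, Hlad\'{\i}k and Mat\v{e}jka~\cite{HHM} discuss tractable cases,
such as those where the inverse has a constant sign pattern or (for the
minimum) the midpoint is~$I$. These do not cover $\N_n(\ve)$.

In \S\ref{sec:lower} we find the best-possible lower bound.
Theorem~\ref{thm:structure} describes the minimisers when the off-diagonal
entries lie in any interval $[\alpha,\beta]$, subject to a positive-definiteness
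condition. Theorem~\ref{thm:turan} deduces that, for a unit diagonal, the
minimum is attained at a matrix with the pattern of a Tur\'an graph. This
settles the problem for $\N_n(\ve)$ whenever that set contains no singular
matrix. In contrast to~\eqref{eq:BOS1}, the answer is not a single polynomial
in $\ve$. The complete graph is extremal if $n\ve\le1$
(Corollary~\ref{cor:complete}), but then comes a long sequence of transitions,
involving on the order of $\sqrt n$ graphs (Theorem~\ref{thm:cascade}).

In \S\ref{sec:upper} we turn to upper bounds, assuming that $c=n\ve\le1$.
Theorem~\ref{thm:upper} gives a bound of size $1+c^3/24+O(c^4)$,
whereas~\eqref{eq:BOS2} is about $1+c^2/2$. Together our results show that
\begin{equation}\label{eq:uniform}
2/e<\det(A)<1.04\qquad(A\in\N_n(\ve),\ n\ve\le1).
\end{equation}
At $\ve=1/n$ the bounds~\eqref{eq:BOS1} and~\eqref{eq:BOS2} tend to $0$ and
$\sqrt e$ respectively.

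After some examples in \S\ref{subsec:small}, we prove in
Theorem~\ref{thm:sharp} that \emph{every} skew-Hadamard matrix of order
$r+1\ge4$ gives an exact maximiser. It does so for every multiple $n$ of $r$,
when $c$ lies in a certain interval depending only on~$r$. Thus the
best-possible upper bound is determined on infinitely many intervals, each for
infinitely many~$n$. The maximisers are orientations of Tur\'an graphs. We do
not determine the exact maximum for all $c\le1$ and all~$n$.

Two ideas in \S\ref{sec:lower} are borrowed. One is Zykov's
symmetrisation~\cite{Zykov}; block matrices like ours also occur in Ehlich's
work~\cite{Ehlich} on the maximal determinant problem. The other is the
smoothing argument used by Hoeffding~\cite{Hoeffding} for independent trials.
For related extremal determinants of $\{0,\pm1\}$-matrices, see Greaves and
Suda~\cite{GS}.

\section{Notation and definitions}\label{sec:notation}

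Matrices are real, $n\ge2$, $\ve>0$, and $c$ always denotes $n\ve$. We write
$\one$ for the all-ones vector, $J=\one\one^T$, and $\av{Z}:=\one^TZ\one/n$ for
$Z\in\R^{n\times n}$. For symmetric matrices, $Y\preceq Z$ means that $Z-Y$ is
positive semidefinite.

Graphs are identified with their adjacency matrices. For $1\le r\le n$, the
\emph{Tur\'an graph} $T_{n,r}$ is the complete multipartite graph on $n$
vertices with $r$ classes whose sizes differ by at most one. Thus $T_{n,1}=0$
and $T_{n,n}=J-I$.

An \emph{oriented graph} is a $\{0,1\}$-matrix $X$ with $x_{ij}x_{ji}=0$ for
all $i,j$; its ones are called \emph{arcs}. It is a \emph{tournament} if
$X+X^T=J-I$. A tournament $B$ of order $r$ is \emph{doubly regular} if
\[(B-B^T)^T(B-B^T)=rI-J.\]
Its eigenvalues are then $(r-1)/2$, once, and $(-1\pm i\sqrt r)/2$, each
$(r-1)/2$ times. For $r\ge3$, such a tournament exists if and only if there is
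a skew-Hadamard matrix of order $r+1$, by Reid and Brown~\cite{RB}. This holds,
for example, for every prime $r\equiv3\pmod4$. A \emph{balanced blow-up} of $B$
is a matrix permutation-similar to $B\otimes J_m$ for some $m\ge1$.

Given $A$ and indices $i\ne j$, let $C$ be obtained from $A$ by deleting rows
and columns $i,j$. For $k\in\{i,j\}$, let $u_k^T$ and $v_k$ be row $k$ and
column $k$ of $A$ without their $i$-th and $j$-th entries. If $C$ is
nonsingular and $g_{kl}:=u_k^TC^{-1}v_l$, then Schur's formula gives
\begin{equation}\label{eq:schur}
\frac{\det(A)}{\det(C)}
 =(a_{ii}-g_{ii})(a_{jj}-g_{jj})-(a_{ij}-g_{ij})(a_{ji}-g_{ji}).
\end{equation}

\section{Lower bounds}\label{sec:lower}

We first prove a structure theorem for perturbations of an arbitrary diagonal
matrix, and then specialise it. Fix real numbers $\alpha<\beta$ and
$d_1,\ldots,d_n$. Let $\mathcal A$ be the set of matrices with $a_{ii}\ge d_i$
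and $\alpha\le a_{ij}\le\beta$ for $i\ne j$. For a partition $\mathcal P$ of
$\{1,\ldots,n\}$, let $A_{\mathcal P}$ have diagonal entries $d_i$, off-diagonal
entries $\alpha$ within classes, and entries $\beta$ between classes.

\begin{theorem}\label{thm:structure}
Suppose that $A_{\mathcal P}$ is positive definite whenever $\mathcal P$ has at
most two classes. Then the determinant attains a positive minimum on
$\mathcal A$, and every minimiser is of the form $A_{\mathcal P}$.
\end{theorem}
\begin{proof}
Let $A\in\mathcal A$ and $x\ne0$, and let $\mathcal P$ separate the indices
with $x_i\ge0$ from the others. Comparing terms, we get
$x^TAx\ge x^TA_{\mathcal P}x>0$ (this device is standard, cf.~\cite{Rohn}).
Hence $H=(A+A^T)/2\in\mathcal A$ is positive definite. The matrix
$Z=H^{-1/2}(A-H)H^{-1/2}$ is skew-symmetric, so
\[\det(A)=\det(H)\det(I+Z)\ge\det(H)>0,\]
with equality only if $A=H$; this is the Ostrowski--Taussky
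inequality~\cite{OT}. Also $\det(H)$ increases strictly with each diagonal
entry. Thus the minimum exists by compactness, and any minimiser $A$ is
symmetric and positive definite, with $a_{ii}=d_i$.

Apply~\eqref{eq:schur} to a minimiser. Now $g_{kl}=v_k^TC^{-1}v_l$, and $a_{ij}$
must be an endpoint of $[\alpha,\beta]$ farthest from $g_{ij}$. Suppose that
$a_{ij}=\alpha$, and label $i,j$ so that $g_{ii}\ge g_{jj}$. Then
\[\alpha<g_{ij}\le(g_{ii}+g_{jj})/2\le g_{ii}<d_i.\]
Replace $v_j$ by $v_i$ in both row and column $j$. The matrix stays in
$\mathcal A$, and the right side of~\eqref{eq:schur} decreases by
\[(d_i-g_{ii})(g_{ii}-g_{jj})+\bigl[(g_{ii}-\alpha)^2-(g_{ij}-\alpha)^2\bigr].\]
Both terms are nonnegative, so both vanish. Hence $g_{ii}=g_{jj}=g_{ij}$, which
gives $(v_i-v_j)^TC^{-1}(v_i-v_j)=0$ and $v_i=v_j$. It follows that ``$i=j$ or
$a_{ij}=\alpha$'' is an equivalence relation.
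\end{proof}

For $x=(x_1,\ldots,x_r)$, put
\[\pi_0(x):=\prod_k(1-x_k),\qquad\pi_1(x):=\sum_kx_k\prod_{l\ne k}(1-x_l).\]
If all $x_k\in[0,1]$, these are the probabilities of no success and of exactly
one success in independent trials with success probabilities~$x_k$.

\begin{lemma}\label{lem:formula}
Let all $d_i=1$, let $\alpha<1$, and let $\mathcal P$ have class sizes
$n_1,\ldots,n_r$. Put $s=(\beta-\alpha)/(1-\alpha)$,
$\theta=\beta/(\beta-\alpha)$ and $x_k=sn_k$. Then
\[\det(A_{\mathcal P})=(1-\alpha)^n\,(\pi_0(x)+\theta\pi_1(x)).\]
If $x_1+x_2$ and $x'=(x_3,\ldots,x_r)$ are held fixed, then
$\pi_0(x)+\theta\pi_1(x)$ is an affine function of $x_1x_2$, with slope
\begin{equation}\label{eq:slope}
(1-2\theta)\pi_0(x')+\theta\pi_1(x').
\end{equation}
\end{lemma}
\begin{proof}
Let $Z$ be the $n\times r$ incidence matrix of $\mathcal P$. Then
$A_{\mathcal P}/(1-\alpha)=I+sZ(\theta J_r-I_r)Z^T$, and $sZ^TZ=\diag(x_k)$. So
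this matrix has the same determinant as $\diag(1-x_k)+\theta\one x^T$, namely
$\pi_0(x)+\theta\pi_1(x)$. The last assertion follows on expanding in $x_1$ and
$x_2$.
\end{proof}

\begin{theorem}\label{thm:turan}
Suppose that $\alpha<\beta$, $-1/(n-1)<\alpha<1$, and
\begin{equation}\label{eq:regular}
(\beta^2-\alpha^2)\lfloor n^2/4\rfloor<(1-\alpha)(1+(n-1)\alpha).
\end{equation}
If $a_{ii}\ge1$ for all $i$, and $\alpha\le a_{ij}\le\beta$ for $i\ne j$, then
\[\det(A)\ge\min_{1\le r\le n}
 \det\bigl((1-\alpha)I+\alpha J+(\beta-\alpha)T_{n,r}\bigr)>0,\]
and the first inequality is sharp. In particular, if
$\ve^2\lfloor n^2/4\rfloor<1$, then the least determinant on $\N_n(\ve)$ is
$\min_r\det(I+\ve T_{n,r})$.
\end{theorem}
\begin{proof}
If $\mathcal P$ has class sizes $m$ and $n-m$, where $0\le m\le n$, then every
eigenvalue of $A_{\mathcal P}$ other than $1-\alpha$ is an eigenvalue of
\[\begin{pmatrix}1-\alpha+\alpha m&\beta\sqrt{m(n-m)}\\
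 \beta\sqrt{m(n-m)}&1-\alpha+\alpha(n-m)\end{pmatrix}.\]
This matrix has positive trace, and its determinant
$(1-\alpha)(1+(n-1)\alpha)-(\beta^2-\alpha^2)m(n-m)$ is positive. Thus
Theorem~\ref{thm:structure} applies.

Choose a minimiser $A_{\mathcal P}$ with as few classes as possible, and
suppose that $n_1\ge n_2+2$. Moving an element from the first class to the
second increases $x_1x_2$, and merging the two classes reduces it to zero. So
the slope~\eqref{eq:slope} vanishes, and merging gives a minimiser with fewer
classes, a contradiction.
\end{proof}

\begin{remark}
If $\alpha\le0\le\beta$, the hypotheses of Theorem~\ref{thm:turan} hold exactly
when all the matrices in question are nonsingular. Indeed, if they fail, the
matrix with $r=1$ or $r=2$ has nonpositive determinant, and can be joined
to~$I$ by a segment. If $\alpha+\beta\le0$, then \eqref{eq:BOS1} shows that
$r=1$ is optimal. The new cases are those with $\alpha+\beta>0$.
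\end{remark}

For the rest of this section $\alpha=0$ and $\beta=\ve$. Then $x_k=\ve n_k$ and
$\theta=1$. When the entries of $x'$ are less than $1$, the
slope~\eqref{eq:slope} is
\begin{equation}\label{eq:slope2}
\pi_1(x')-\pi_0(x')=\pi_0(x')\Bigl(\sum_{k\ge3}\frac{x_k}{1-x_k}-1\Bigr).
\end{equation}

\begin{corollary}\label{cor:complete}
If $A\in\N_n(\ve)$ and $n\ve\le1$, then
\[\det(A)\ge(1+(n-1)\ve)\,(1-\ve)^{n-1},\]
with equality for $A=I+\ve(J-I)$. For $n\ge4$ the inequality can fail when
$(n-1)\ve=1$.
\end{corollary}
\begin{proof}
Suppose that a largest class of a minimiser has size $m\ge2$, and split it in
two. The sum in~\eqref{eq:slope2} is either empty or at most
$\ve(n-m)/(1-\ve m)\le1$, so the determinant does not increase. Repeating this,
we reach $T_{n,n}$.

Now let $(n-1)\ve=1$ and start from $T_{n,n}$. When two singletons are merged,
the sum in~\eqref{eq:slope2} equals $1$, so the determinant is unchanged. When
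two more are merged, the sum exceeds $1$, so the determinant decreases.
\end{proof}

The next theorem shows how the optimal number of classes varies when $c>1$.
Write $L_r:=\det(I+\ve T_{n,r})$.

\begin{theorem}\label{thm:cascade}
\begin{enumerate}
\item[(a)] There are constants $2=c_1>c_2=9/8>c_3>\cdots$, with
$c_r=1+1/(3r)+O(r^{-2})$, that have the following property. If $r\ge2$, if
$c\in(c_r,c_{r-1})$ is fixed, and if $n$ is sufficiently large, then $L_r<L_q$
for all $q\ne r$.
\item[(b)] There is an absolute constant $a_0>0$ such that, whenever
$3\le r\le a_0\sqrt n$, some $c\in(1,9/8)$ gives $L_r<L_q$ for all $q\ne r$.
\item[(c)] For $n\ge8$ there is a set of at most $3\sqrt n$ indices that
contains a minimising $r$ for every $c<2$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first treat classes of exactly equal size. For $0<h\le1/2$ and $1\le c<2$,
put
\[\gamma(h,c):=\log(1+c-ch)+(1/h-1)\log(1-ch),\qquad f_r(c):=e^{\gamma(1/r,c)}.\]
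Thus $f_r(c)$ is the value of $\pi_0+\pi_1$ at $(c/r,\ldots,c/r)$. Let $u=ch$
and
\[\psi(u):=\frac{u+(1-u)\log(1-u)}{u^2}=\sum_{k\ge0}\frac{u^k}{(k+1)(k+2)},
 \qquad\chi(u):=\frac1{\psi(u)}+u-1.\]
Differentiation gives
\begin{equation}\label{eq:partials}
\frac{\partial\gamma}{\partial c}=-\frac{c(1-h)}{(1-ch)(1+c-ch)},\qquad
\frac{\partial\gamma}{\partial h}=\frac{c^2\psi(u)\,(\chi(u)-c)}{(1-u)(1+c-u)}.
\end{equation}
The first expression is strictly decreasing in $h$, so $f_r/f_{r+1}$ is
strictly decreasing in $c$. We have $\chi(0)=1$ and $\chi'(0)=1/3$. Also
$\chi'=1-\psi'/\psi^2$ is positive on $[0,9/16]$, because there the power series
give
\[\psi^2-\psi'\ge\frac1{12}-\frac{7u^2}{180}-\frac{2u^3}{15(1-u)}>0.\]
Hence $f_r(1)>f_{r+1}(1)$, and for $c\le9/8$ the derivative
$\partial\gamma/\partial h$ changes sign at most once, from negative to
positive.

If $f_r(c)=f_{r+1}(c)$ with $c\le9/8$, the change of sign occurs between
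$1/(r+1)$ and $1/r$, so $f_{r+1}(c)<f_{r+2}(c)$. Now
$f_2(9/8)=f_3(9/8)=175/256$. By induction, the equation $f_r=f_{r+1}$ has a
unique root $c_r\in(1,9/8]$, and $c_{r+1}<c_r$. Moreover $c_r=\chi(u)$ for some
$u$ between $c_r/(r+1)$ and $c_r/r$, which gives the asymptotic formula. For
$c_r<c<c_{r-1}$ we have
\begin{equation}\label{eq:unimodal}
1>f_2(c)>\cdots>f_r(c)<f_{r+1}(c)<\cdots.
\end{equation}

Next we compare $L_q$ with $f_q(c)$ for $q\ge2$. The vector $x$ belonging to
$T_{n,q}$ can be made constant in finitely many steps, each of which moves two
entries closer together and preserves their sum. The increases in the products
of the two entries add up to $\frac12\sum_k(x_k-c/q)^2\le q\ve^2/8$. Thus
\begin{equation}\label{eq:rounding}
|L_q-f_q(c)|\le\tfrac18\,q\ve^2\max|\pi_1(x')-\pi_0(x')|,
\end{equation}
the maximum being over the steps. For fixed $c<2$ and large $n$ all entries lie
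in $[0,1]$, so the error is $O(1/n)$ uniformly in $q$. Since $L_1=1$, part~(a)
follows from~\eqref{eq:unimodal}.

For~(b), note that $\partial\gamma/\partial h$ at $h=1/r$ is positive for $c=1$
and negative for $c=9/8$. Choose $c$ in between so that it vanishes. Then
$c=\chi(c/r)=1+O(1/r)$. As $\chi'$ has a positive lower bound,
\eqref{eq:partials} gives
\[f_q(c)-f_r(c)\ge a_1(1/q-1/r)^2\qquad(q\ge2)\]
with an absolute constant $a_1>0$. We may assume that $n$ is large. Then the
entries in~\eqref{eq:rounding} are $O(1/q)$ and at most $3/4$,
so~\eqref{eq:slope2} is $O(1/q+1/r)$, and
\[L_q-f_q(c)=O\bigl(n^{-2}(1+q/r)\bigr).\]
If $q\le2r$ and $q\ne r$, the gap $f_q-f_r$ is at least $a_1/(4r^4)$ and the
errors are $O(n^{-2})$. If $2r<q\le n$, the gap is at least $a_1/(4r^2)$ and the
errors are $O(1/(nr))$. In both cases $L_q>L_r$ if $a_0$ is small enough. Also
$L_1>L_2$.

For~(c), let $k\le\sqrt n$, so that $(k+1)\ve<1$. When $n/(k+1)\le r\le n/k$,
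the classes have sizes $k$ and $k+1$, and the number of each size is affine in
$r$. Hence
\[\log L_r=\sum_j\log(1-x_j)+\log\Bigl(1+\sum_j\frac{x_j}{1-x_j}\Bigr)\]
is concave in $r$ on this interval, and only the first and last integers in it
need be considered. These intervals cover all $r>\sqrt n$.
\end{proof}

\begin{remark}
The proof shows that $f_n(1)=(2-1/n)(1-1/n)^{n-1}$ decreases to $2/e$. The
bound of Corollary~\ref{cor:complete} decreases with $\ve$, so we obtain the
lower bound in~\eqref{eq:uniform}.

Not every $r$ occurs for a given $n$. For $n=4$ the best-possible lower bound
is $L_4=(1+3\ve)(1-\ve)^3$ up to $\ve=(4-\sqrt{10})/3\approx0.279$, and then
$L_2=1-4\ve^2$ up to $\ve=1/2$.
\end{remark}

\section{Upper bounds}\label{sec:upper}

For $0<h\le1$ and $0<c\le1$, define
\begin{equation}\label{eq:Phi}
\Phi(h,c):=\Bigl(1+\frac{c(1-h)}2\Bigr)
 \biggl(\Bigl(1-\frac{ch}2\Bigr)^2+\frac{c^2h}4\biggr)^{(1-h)/(2h)}.
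\end{equation}
The eigenvalues listed in \S\ref{sec:notation} show that
$\det(I+\ve X)=\Phi(1/r,c)$ if $X$ is a balanced blow-up of a doubly regular
tournament of order~$r$. We show that this formula, with $r$ allowed to be real,
bounds every determinant in $\N_n(\ve)$. Sharpness is considered in
\S\ref{subsec:sharp}.

\begin{theorem}\label{thm:upper}
If $A\in\N_n(\ve)$ and $c=n\ve\le1$, then
\[\det(A)\le\max_{1/n\le h\le1}\Phi(h,c).\]
\end{theorem}

The proof rests on two lemmas.

\begin{lemma}\label{lem:oriented}
Let $n\ve\le1$. If $X$ is a $\{0,1\}$-matrix and $A=I+\ve X$ maximises the
determinant on $\N_n(\ve)$, then $X$ is an oriented graph.
\end{lemma}
\begin{proof}
We use~\eqref{eq:schur}, in which $\det(C)>0$ by diagonal dominance. Put
$y=C^{-1}v_i$. Let $y_+$ be the sum of the positive entries of $y$, and $-y_-$
the sum of the negative entries. The equation $y=v_i-(C-I)y$ shows that
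$-\ve y_+\le y_k\le\ve(1+y_-)$ for all $k$. If $y$ has $m_+$ positive and $m_-$
negative entries, it follows that
\[y_+\le\ve m_+(1+y_-),\qquad y_-\le\ve m_-y_+.\]
If $y_+\ge1$, these give $1\le\ve m_+(1+\ve m_-)\le\ve(m_++m_-)<1$. Hence
$y_+<1$, and $g_{ji}=u_j^Ty\le\ve y_+<\ve$. So if $a_{ij}=a_{ji}=\ve$, changing
$a_{ij}$ to $0$ would increase the determinant.
\end{proof}

Let $X$ be an oriented graph with $(1-h)n^2/2$ arcs, so that $1/n\le h\le1$.
Put
\[M:=(J-X-X^T)/n,\qquad W_k:=\av{M^k}.\]
The matrix $M$ is symmetric, with entries in $\{0,1/n\}$ and eigenvalues in
$[-1,1]$. We have $\Tr M=W_0=1$ and $\Tr M^2=W_1=h$, and
\begin{equation}\label{eq:walks}
\Tr M^{k+1}\le W_k,\qquad W_k\ge h^k\qquad(k\ge2).
\end{equation}
The first inequality holds because $0\le m_{ij}\le1/n$. The second is a case of
the inequality $x^TM^kx\ge(x^TMx)^k$, valid for a symmetric nonnegative matrix
$M$ and a nonnegative unit vector $x$, due to Mulholland and Smith~\cite{MS}
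and to Blakley and Roy~\cite{BR}. Define
\[\sigma:=(W_2-h^2)+(W_2-\Tr M^3)\ge0.\]

\begin{lemma}\label{lem:key}
If $X$ is an oriented graph with $(1-h)n^2/2$ arcs and $c=n\ve\le1$, then
\begin{equation}\label{eq:key}
\log\det(I+\ve X)\le\log\Phi(h,c)-\frac{c^3\sigma}{192}\,.
\end{equation}
Moreover, $\det(I+\ve X)=\Phi(h,c)$ if and only if $1/h$ is an integer and $X$
is a balanced blow-up of a doubly regular tournament of order $1/h$.
\end{lemma}
\begin{proof}
\emph{Step 1: removing the orientation.}
Put $\eta=c/2\le1/2$, $K=J/n$ and $S=(X-X^T)/n$. Then $A=I+\ve X=P+\eta S$,
where $P=I-\eta M+\eta K$ is positive definite. Since $S^T=-S$,
\[\det(A)^2=\det(P)\det(N),\quad\text{where}\quad
 N:=A^TP^{-1}A=P+\eta^2S^TP^{-1}S.\]
For any positive definite $Y$, applying $\log t\le t-1$ to the eigenvalues of
$YN$ gives
\begin{equation}\label{eq:tangent}
\log\det(N)\le-\log\det(Y)+\Tr(YN)-n,
\end{equation}
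with equality only if $N=Y^{-1}$. We choose $Y$ so that equality holds for the
blow-ups. Define scalars
\[R_0=\frac1{1-\eta h},\quad\delta=\eta^2R_0,\quad\kappa=\eta-\delta,\quad
 Q_0=\frac1{1-\kappa h},\quad p=1+\eta(1-h),\]
and $\omega=Q_0-1/p$. Note that $0\le\kappa<\eta$ and $\omega\ge0$. Define
matrices
\[R=(I-\eta M)^{-1},\qquad Q=(I-\kappa M)^{-1},\qquad Y=Q-\omega K.\]
As $1-\omega\av{Q^{-1}}=1/(pQ_0)>0$, the matrix $Y$ is positive definite. The
formula for a rank-one update and a direct calculation give
\begin{align*}
\log\det(P)&=\Tr\log(I-\eta M)+\log(1+\eta\av R),\\
-\log\det(Y)&=\Tr\log(I-\kappa M)+\log(pQ_0),\\
\Tr(YP)-n&=-\delta\Tr(QM)+\eta\av Q+1-pQ_0.
\end{align*}
We have $Y\preceq Q$ and $P^{-1}\preceq R$. The entries of $Q$ and $R$ are
nonnegative, and the absolute values of the entries of $S$ form the matrix
$K-M$. Hence
\begin{align*}
\Tr(YS^TP^{-1}S)&\le\Tr(QS^TRS)\le\Tr\bigl(Q(K-M)R(K-M)\bigr)\\
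 &=\av Q\av R-2\av{QRM}+\Tr(QRM^2).
\end{align*}
Finally $\av Q\av R\le\av{QR}$, by Chebyshev's inequality: $Q$ and $R$ are
nondecreasing functions of $M$, and $\av{f(M)}$ is a weighted average of $f$
over the spectrum of $M$. Altogether,
\begin{multline}\label{eq:master}
2\log\det(A)\le\Tr F(M)+\log(1+\eta\av R)+\eta\av Q\\
 +\eta^2\av{QR(I-2M)}+\log(pQ_0)+1-pQ_0,
\end{multline}
where
\[F(\mu)=\log\bigl((1-\eta\mu)(1-\kappa\mu)\bigr)-\frac{\delta\mu}{1-\kappa\mu}
 +\frac{\eta^2\mu^2}{(1-\eta\mu)(1-\kappa\mu)}=\sum_{k\ge1}F_k\mu^k.\]

\emph{Step 2: a bound linear in the $W_k$.}
Let $q_k=\sum_{j=0}^k\eta^j\kappa^{k-j}$, so that $QR=\sum_kq_kM^k$. For $k\ge3$
we have $\eta^2q_{k-2}\ge\eta^k+\eta\kappa^{k-1}$, and hence
\[F_k=\eta^2q_{k-2}-\frac{\eta^k+\kappa^k}k-(\eta-\kappa)\kappa^{k-1}
 \ge\Bigl(1-\frac1k\Bigr)(\eta^k+\kappa^k).\]
So~\eqref{eq:walks} gives
\[\Tr F(M)\le\sum_{k\ge0}F_{k+1}W_k-\tfrac23\eta^3(W_2-\Tr M^3).\]
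Also, by concavity,
\[\log(1+\eta\av R)\le\log(1+\eta R_0)+\frac{\eta(\av R-R_0)}{1+\eta R_0}\,.\]
Substituting these into~\eqref{eq:master}, we obtain
\begin{equation}\label{eq:linear}
2\log\det(A)\le\sum_{k\ge0}b_kW_k-\tfrac23\eta^3(W_2-\Tr M^3),
\end{equation}
where the $b_k$ depend only on $\eta$ and $h$, the series converges absolutely,
and
\[b_k=F_{k+1}+\frac{\eta^{k+1}}{1+\eta R_0}+\eta\kappa^k+\eta^2(q_k-2q_{k-1})
 \qquad(k\ge1).\]

We claim that
\begin{equation}\label{eq:value}
\sum_{k\ge0}b_kh^k=2\log\Phi(h,c).
\end{equation}
The left side is the right side of~\eqref{eq:master} with $M,Q,R$ replaced by
$h,Q_0,R_0$ and $\Tr F(M)$ replaced by $F(h)/h$. Put
$D=1/(Q_0R_0)=(1-\eta h)^2+\eta^2h$. As $1+\eta R_0=pR_0$, the logarithmic terms
add up to $2\log p+(1/h-1)\log D=2\log\Phi(h,c)$. The other terms add up to
\[1+Q_0\bigl(-\delta+\delta h+\eta+\delta(1-2h)-p\bigr)=1-Q_0(1-\kappa h)=0.\]

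\emph{Step 3: the signs of the coefficients.}
Put $z=\kappa/\eta=1-\eta R_0$ and $s_k=1+z+\cdots+z^{k-1}$. For $k\ge2$,
\[\frac{b_k}{\eta^{k+1}}=\eta s_{k+1}-s_k+z^{k+1}+\frac1{2-z}
 -\frac{1+z^{k+1}}{k+1}\,.\]
Suppose that $z\le1/2$. Since $\eta\le1/2$, we have
$\eta s_{k+1}-s_k\le(z^k-1-z)/2$. Also $1/(2-z)\le(1+z)/2$. Thus
\[\frac{b_k}{\eta^{k+1}}\le z^k-\frac1{k+1}\le\frac1{2^k}-\frac1{k+1}\,.\]
Suppose instead that $z\ge1/2$. Since $\eta\le1-z$, we have
$\eta s_{k+1}\le1-z^{k+1}$. Also $1/(2-z)=z+(1-z)^2/(2-z)\le z+1/6$. Thus
\[\frac{b_k}{\eta^{k+1}}\le1+z-s_k+\frac16-\frac1{k+1}\,,\]
which is $-1/6$ for $k=2$, and less than $1/6-z^2<0$ for $k\ge3$. In both cases
$b_k<0$ for all $k\ge2$, and $b_2\le-\eta^3/12$. Now \eqref{eq:walks},
\eqref{eq:linear} and~\eqref{eq:value} give
$2\log\det(A)\le2\log\Phi(h,c)-\eta^3\sigma/12$, which is~\eqref{eq:key}.

\emph{Step 4: equality.}
Suppose that $\det(A)=\Phi(h,c)$. Then $\sigma=0$, and equality holds
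in~\eqref{eq:tangent}. From $\Tr M^3=W_2$ we see that $m_{ij}>0$ whenever
$(M^2)_{ij}>0$, so ``$m_{ij}>0$'' is an equivalence relation. From $W_2=h^2$ we
see that all row sums of $M$ equal $h$. So there are $r=1/h$ classes, of equal
size.

Let $V$ be the space of vectors that are constant on classes and orthogonal to
$\one$. On $\one$, $V$ and $\ker M$, the matrix $Y^{-1}$ acts as $p$,
$1-\kappa h$ and $1$, while $P$ acts as $p$, $1-\eta h$ and $1$. Since
$N=Y^{-1}$, the matrix $S^TP^{-1}S$ is $hR_0$ times the orthogonal projection
onto $V$. Hence $S$ vanishes on $V^\perp$. Being skew-symmetric, it maps into
$V$, where $P^{-1}$ acts as $R_0$. Therefore, after reordering,
$nS=S_0\otimes J_{n/r}$ and $S^TS=M-hK$. The last equation says that
$S_0^TS_0=rI-J$, as required. The converse was noted after~\eqref{eq:Phi}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The determinant is affine in each entry, so its maximum on $\N_n(\ve)$ is
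attained at $I+\ve X$ for some $\{0,1\}$-matrix $X$. Apply
Lemmas~\ref{lem:oriented} and~\ref{lem:key}.
\end{proof}

The next lemma makes the maximum in Theorem~\ref{thm:upper} easy to locate.
Write $\phi=\log\Phi$ and $\phi_h=\partial\phi/\partial h$.

\begin{lemma}\label{lem:concave}
For $0<c\le1$, the function $\phi(h,c)$ is strictly concave in $h\in(0,1]$. For
each integer $r\ge3$ there is a $c^*_r\in(0,1)$ with $\phi_h(1/r,c^*_r)=0$.
\end{lemma}
\begin{proof}
Differentiating $\phi(h,2t)$ with respect to $t$, we find that
\begin{equation}\label{eq:integral}
\phi(h,c)=\int_0^{c/2}t^2\,\frac{1-h^2}{\Lambda}\,dt,\qquad
 \Lambda=w^3+\tau w+t^2,
\end{equation}
where $w=1-th$ and $\tau=t(1-t)$. Fix $t\in(0,1/2]$, let primes denote
derivatives in $h$, and put
\[x=-\frac{\Lambda'}\Lambda=\frac{t(3w^2+\tau)}\Lambda,\qquad
 y=\frac{\Lambda''}\Lambda=\frac{6t^2w}\Lambda.\]
As $\tau\le w^2$, we have $(3w^2+\tau)^2\le12w^2(w^2+\tau)\le12w\Lambda$, so
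$y\ge x^2/2$. Next, $\log\Lambda$ is a convex function of $\log w$, with
derivative $wx/t$. So $wx$ is at most its value at $w=1$, which is
$t(3+\tau)/(1+t)\le13/12$. Since $1/w\le1+h$, we get $x\le\frac{13}{12}(1+h)$.
Therefore
\begin{align*}
\Lambda\Bigl(\frac{1-h^2}\Lambda\Bigr)''&=-2-4hx+(1-h^2)(2x^2-y)
 \le-2+x\bigl(\tfrac32x-4h\bigr)\\
 &\le-2+\tfrac{13}{12}(1+h)\cdot\tfrac{13}8(1-h)<0.
\end{align*}
This proves strict concavity. By~\eqref{eq:integral},
$\phi_h(1/r,c)=-c^3/(12r)+O(c^4)$ is negative for small $c$. On the other hand,
from~\eqref{eq:Phi},
\[\phi_h(1/r,1)\ge\phi_h(1/3,1)=\tfrac92\bigl(\log\tfrac97-\tfrac14\bigr)>0.\]
So $c^*_r$ exists by continuity.
\end{proof}

\begin{remark}
By~\eqref{eq:integral}, $\Phi$ is nondecreasing in $c$, and
$\max_h\Phi(h,c)=1+c^3/24+O(c^4)$. Since $\Phi(1/2,1)<\Phi(1/3,1)=28/27$ and
$0<\phi_h(1/3,1)<0.006$, concavity gives $\Phi(h,1)<(28/27)e^{0.001}<1.04$.
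This completes the proof of~\eqref{eq:uniform}.
\end{remark}

\subsection{Small examples}\label{subsec:small}

\noindent\textbf{Three classes.}
The cyclic triangle is doubly regular. With blocks of order $n/3$,
\[\det\begin{pmatrix}I&\ve J&0\\0&I&\ve J\\\ve J&0&I\end{pmatrix}
 =\Phi(1/3,c)=1+\frac{c^3}{27}\,.\]

\noindent\textbf{Seven classes.}
The quadratic residue tournament modulo $7$ gives
\[\Phi(1/7,c)=\Bigl(1+\frac{3c}7\Bigr)\Bigl(1-\frac c7+\frac{2c^2}{49}\Bigr)^3
 =1+\frac{2c^3}{49}-\frac{3c^4}{343}+O(c^5).\]
This exceeds $\Phi(1/3,c)$ for small $c$, but not for $c=1$.

\medskip
\noindent\textbf{Order $21$.}
Take $n=21$ and $\ve=1/21$. To four decimal places,
\eqref{eq:BOS1}--\eqref{eq:BOS2} confine the determinant to $[0.1207,1.5931]$.
Corollary~\ref{cor:complete} and Theorem~\ref{thm:upper} confine it to
$[0.7358,1.0372]$ on $\N_n(\ve)$. The lower end is attained, and three classes
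give $28/27\approx1.0370$. By Lemma~\ref{lem:key}, no tournament of order $21$
gives more than $\Phi(1/21,1)\approx1.0322$.

\subsection{A condition for sharpness of the upper bound}\label{subsec:sharp}

By Lemma~\ref{lem:concave}, the maximum of $\Phi(h,c^*_r)$ occurs at $h=1/r$.
For nearby $c$ it moves away from $1/r$, but we show that the extremal matrices
do not change. The reason is that $\sigma$ grows linearly as $1/h$ leaves an
integer.

\begin{lemma}\label{lem:integer}
For every oriented graph, the distance from $1/h$ to the nearest integer is at
most $18\sigma/h^4$.
\end{lemma}
\begin{proof}
Let $hx_1,\ldots,hx_n$ be the eigenvalues of $M$. By~\eqref{eq:walks}, and since
$M\preceq I$,
\begin{align*}
h^4\sum_ix_i^2(1-x_i)^2&=\Tr M^4-2h\Tr M^3+h^3\\
 &\le\av{M(M-hI)^2}+2h(W_2-\Tr M^3)\\
 &\le(W_2-h^2)+2h(W_2-\Tr M^3)\le2\sigma.
\end{align*}
The polynomial $x^2(3-2x)=1-(1-x)^2(1+2x)$ is within $8x^2(1-x)^2$ of $0$ if
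$x\le1/2$, and of $1$ if $x\ge1/2$. Hence
\[\sum_ix_i^2(3-2x_i)=\frac1h+\frac{2(h^2-\Tr M^3)}{h^3}\]
is within $16\sigma/h^4$ of an integer. Finally $|h^2-\Tr M^3|\le\sigma$.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every integer $r\ge3$ there is a nonempty open interval
$\mathcal I_r\subset(0,1)$, independent of $n$, with the following property. If
$A\in\N_n(\ve)$ and $c=n\ve\in\mathcal I_r$, then
\begin{equation}\label{eq:sharp}
\det(A)\le\Bigl(1+\frac{(r-1)c}{2r}\Bigr)
 \Bigl(1-\frac cr+\frac{(r+1)c^2}{4r^2}\Bigr)^{(r-1)/2}.
\end{equation}
Equality holds if and only if $(A-I)/\ve$ is a balanced blow-up of a doubly
regular tournament of order $r$. Thus~\eqref{eq:sharp} is attained if and only
if $r$ divides $n$ and a skew-Hadamard matrix of order $r+1$ exists.
\end{theorem}
\begin{proof}
The right side of~\eqref{eq:sharp} is $\Phi(1/r,c)$. Let $\mathcal H$ be the
interval of those $h$ for which $|1/h-r|\le1/2$. By Lemma~\ref{lem:concave} and
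continuity, there is an open interval $\mathcal I_r$ about $c^*_r$ on which
\begin{enumerate}
\item[(i)] $\phi(h,c)<\phi(1/r,c)$ at both endpoints of $\mathcal H$, and
\item[(ii)] $|\phi_h(1/r,c)|<c^3/\bigl(192\cdot18\,(r+1)^4\bigr)$.
\end{enumerate}

Let $c\in\mathcal I_r$, and let $X$ be an oriented graph with $h\ne1/r$. If
$h\notin\mathcal H$, then $\det(I+\ve X)<\Phi(1/r,c)$ by~(i), concavity and
Lemma~\ref{lem:key}. If $h\in\mathcal H$, then Lemma~\ref{lem:integer} gives
\[|h-1/r|\le|1/h-r|\le18(r+1)^4\sigma.\]
So, by concavity, Lemma~\ref{lem:key} and~(ii),
\[\log\det(I+\ve X)\le\phi(1/r,c)+|\phi_h(1/r,c)|\,|h-1/r|-\frac{c^3\sigma}{192}
 <\phi(1/r,c).\]
The case $h=1/r$ is covered by Lemma~\ref{lem:key}. In view of
Lemma~\ref{lem:oriented}, this proves~\eqref{eq:sharp}, and identifies the cases
of equality among the vertices of the box $\N_n(\ve)$.

Suppose that equality holds at a point that is not a vertex. The determinant is
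affine in each entry, so it is constant on the smallest face containing that
point. Then equality holds at two vertices that differ in one entry. This is
impossible, since both must have $(1-1/r)n^2/2$ arcs.
\end{proof}

\begin{remark}
Numerically, we may take $c^*_3\approx0.77$ and $c^*_7\approx0.28$. For small
$h$ and $c$, equation~\eqref{eq:integral} gives
$\phi_h=-(1+o(1))\,c^3h/12+(1+o(1))\,3c^4/64$, and it follows that
$c^*_r\sim16/(9r)$ as $r\to\infty$. The sharpness of~\eqref{eq:BOS2} depends on
a skew-Hadamard matrix whose order is that of $A$. In
Theorem~\ref{thm:sharp} the relevant order is instead set by the size of the
perturbation, and is about $16/(9n\ve)$.
\end{remark}

\end{document}
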